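# A Short Convergence Proof for Single-Trajectory Distributionally Robust Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The DRQ algorithm of Liang et al. (2024) learns an optimal distributionally robust $Q$-function from one trajectory, using three coupled recursions. Its almost sure convergence was derived from a three-timescale extension of the ODE method. We give a short, self-contained proof in discrete time. The two fastest iterates are moments of one probability measure. Hölder's inequality therefore makes the dual update direction an approximate supergradient, even where the dual objective is not differentiable. One lemma on real sequences, used once per timescale, then gives convergence. The proof covers the clipped synchronous algorithm analyzed originally and the single-trajectory algorithm together. An example shows that the clipping cannot be dropped.

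## 1 Introduction

Distributionally robust reinforcement learning (DRRL) seeks a policy that performs well under every transition model near the one used for training. The robust Bellman operator is a contraction (Iyengar, 2005; Nilim & El Ghaoui, 2005), but it is nonlinear in the transition law. A single transition therefore does not supply the unbiased target on which ordinary $Q$-learning depends.

Liang et al. (2024) overcame this obstacle for Cressie–Read ambiguity sets. Their DRQ algorithm estimates two moments on a fast timescale, a dual variable on an intermediate one, and the $Q$ table on a slow one. Their main result, Theorem 3.3, is that all of these converge almost surely.

Their argument builds a general three-timescale theory from stability criteria, chain transitive sets, interpolated trajectories and Gronwall estimates. It applies this theory to a clipped, synchronous version of DRQ and refers to Tsitsiklis (1994) for the passage to one trajectory. The theory also asks for a Lipschitz dual drift, whereas the drift of DRQ can jump at the very point to which the algorithm converges.

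This raises a question: *can the convergence of DRQ be read directly from its updates, with no limiting differential equation and no smoothness?*

### 1.1 Our Contributions

We answer this question affirmatively.

1. We observe that the dual direction of DRQ is an exact supergradient of an empirical dual objective. It then suffices to approximate the objective, and no gradient estimate has to converge.
2. We prove the convergence theorem with one scalar drift lemma, which also handles asynchronous updates. The only probabilistic limit theorem used is the convergence of $L^2$-bounded martingales. No result of Liang et al. is assumed.
3. Separately from the proof, we examine two conventions behind the original statement: clipping and uniqueness of the dual maximizer.

### 1.2 Related Work

**Model-free DRRL:** The algorithm, the theorem and the clipping levels are due to Liang et al. (2024), and theirs is the only earlier proof we know. Wang & Zhang (2026) prove almost sure convergence directly for another moment-tracking scheme, which solves an approximate Bellman equation and has no dual variable. Mandal et al. (2025) and Jiao & Li (2026) give finite-time bounds for different, stagewise algorithms.

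**Multi-timescale stochastic approximation:** Deb & Bhatnagar (2021) extend the ODE method (Borkar, 2009) to any number of timescales, assuming Lipschitz drifts. Perkins & Leslie (2012) treat asynchronous set-valued drifts through differential inclusions. Zeng & Doan (2024) discuss the $\chi^2$ case of DRQ and note that their rate theorem would require additional strong monotonicity.

**Elementary techniques:** Our tools are classical. Last-exit arguments go back at least to Derman & Sacks (1959). Our treatment of visit times is a form of the Poisson-equation decomposition (Benveniste et al., 1990). Tracking a changing objective is studied by Ermoliev & Gaivoronski (1982), approximate subgradients by Kiwiel (2004), and running averages inside a gradient by Wang et al. (2017). The final contraction step is standard for $Q$-learning (Tsitsiklis, 1994).

## 2 Preliminary

### 2.1 Discounted MDPs

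The state and action spaces are finite, of sizes $S$ and $A$. Rewards satisfy $r(s,a)\in[0,1]$, the discount factor is $\gamma\in(0,1)$, and $P_{s,a}$ is the nominal law of the next state. We write $M=1/(1-\gamma)$ and $V_Q(s)=\max_aQ(s,a)$. The norm $\|\cdot\|$ is the maximum norm.

### 2.2 Distributionally Robust MDPs

Fix a Cressie–Read parameter $k>1$ and a radius $\rho>0$. Put
$$p=\frac{k}{k-1}>1,\qquad c=(1+k(k-1)\rho)^{1/k}>1,\qquad \bar\eta=\frac{cM}{c-1}.$$
Liang et al. write $k_*$ and $c_k(\rho)$ for $p$ and $c$. DRQ is defined only for $k>1$, since for $k<1$ its first update raises zero to a negative power.

The dual objective and the robust Bellman operator are
$$\sigma_{s,a}(V,\eta)=\eta-c\,\mathbb E_{s'\sim P_{s,a}}\big[(\eta-V(s'))_+^p\big]^{1/p},\tag{1}$$
$$\mathcal T_k(Q)(s,a)=r(s,a)+\gamma\sup_{\eta\in\mathbb R}\sigma_{s,a}(V_Q,\eta).$$
By Duchi & Namkoong (2021), $\sup_\eta\sigma_{s,a}(V,\eta)$ is the infimum of $\mathbb E_{P'}V$ over all $P'\ll P_{s,a}$ with $\mathbb E_{P_{s,a}}f_k(dP'/dP_{s,a})\le\rho$, where $f_k(t)=\frac{t^k-kt+k-1}{k(k-1)}$. This identity explains the operator, but the proof needs only three consequences of (1).

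**(F1)** *$\sigma_{s,a}$ is concave in $\eta$ and $c$-Lipschitz in each argument.* The $L^p$ norm in (1) is nondecreasing in $\eta$. By Minkowski's inequality it is convex in $\eta$ and $1$-Lipschitz in each argument.

**(F2)** *If $0\le V\le M$, then $\sigma_{s,a}(V,\cdot)$ attains its supremum in $[0,\bar\eta]$.* It vanishes at $0$, equals $\eta$ for $\eta<0$, and is at most $\eta-c(\eta-M)<0$ for $\eta>\bar\eta$. This computation is also in Liang et al. (2024, Lemma C.1).

**(F3)** *$\mathcal T_k$ is a $\gamma$-contraction, and its fixed point $Q^\star$ has entries in $[0,M]$.* The map $V\mapsto\sup_\eta\sigma_{s,a}(V,\eta)$ is monotone, commutes with adding constants, and vanishes at $V=0$. Hence it is $1$-Lipschitz, and $\mathcal T_k$ preserves tables with entries in $[0,M]$.

We write $V^\star=V_{Q^\star}$.

## 3 Distributionally Robust $Q$-learning along One Trajectory

### 3.1 The Algorithm

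Let $I_n(s,a)$ indicate that the pair $(s,a)$ is updated at time $n\ge1$. Along a trajectory it equals $\mathbf 1\{(s_n,a_n)=(s,a)\}$, and in the synchronous version it is always $1$. Let $\mathcal F_n$ be the history up to and including these indicators. Each updated pair receives a next state $s_n'$ whose law given $\mathcal F_n$ is $P_{s,a}$.

Write $V_n=V_{Q_n}$ and suppress $(s,a)$. All iterates start at zero and are unchanged when $I_n=0$. When $I_n=1$, DRQ sets $y_n=\eta_n-V_n(s_n')$ and
$$
\begin{aligned}
Z_{n+1,1}&=(1-\zeta_1(n))Z_{n,1}+\zeta_1(n)(y_n)_+^{p},\\
Z_{n+1,2}&=(1-\zeta_1(n))Z_{n,2}+\zeta_1(n)(y_n)_+^{p-1},\\
\eta_{n+1}&=\Gamma_\eta\big[\eta_n+\zeta_2(n)G_n\big],\\
Q_{n+1}&=\Gamma_Q\big[(1-\zeta_3(n))Q_n+\zeta_3(n)Y_n\big].
\end{aligned}
$$
Here, for every $n$,
$$G_n=1-c\,Z_{n+1,1}^{1/p-1}Z_{n+1,2},\qquad Y_n=r+\gamma\big(\eta_{n+1}-c\,Z_{n+1,1}^{1/p}\big).$$
When $Z_{n+1,1}=0$ we read $G_n=1$, the slope of (1) to the left of all values of $V$. The maps $\Gamma_\eta$ and $\Gamma_Q$ clip to $[0,\bar\eta]$ and $[0,M]$, exactly as in the original proof (Liang et al., 2024, Appendix C).

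### 3.2 Discontinuity of the Dual Gradient

Suppose a pair leads deterministically to a state with $V^\star=v$. Its dual objective is $\eta-c(\eta-v)_+$, whose slope jumps from $1$ to $1-c$ at the maximizer $v$. Both limiting moments vanish there, so the ratio in $G_n$ approaches the form $0/0$. Accurate moments thus need not give an accurate gradient. For this reason we work with values of the objective.

### 3.3 Convergence Guarantee

**Condition 3.1.** The stepsizes are deterministic nonincreasing sequences in $(0,1]$ with
$$\sum_n\zeta_i(n)=\infty,\qquad\sum_n\zeta_i(n)^2<\infty,\qquad\zeta_2=o(\zeta_1),\qquad\zeta_3=o(\zeta_2).$$

These are the stepsize requirements of Liang et al. (2024, Appendix B.3). Their Condition B.1 prints the last two relations in reverse, but their discussion and examples use the order above.

**Condition 3.2.** There is a constant $H$ such that, for every pair and every $n$, the waiting time $W_n=\min\{j\ge1:I_{n+j-1}=1\}$ satisfies $\mathbb E[W_n\mid\mathcal F_n]\le H$.

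The synchronous algorithm satisfies this with $H=1$. An $\epsilon$-greedy trajectory with $\epsilon>0$ satisfies it whenever each state can be reached from every other, which is necessary for visiting all pairs infinitely often. To see this, let $b$ be the smallest positive transition probability. Whatever the history, the trajectory follows a shortest path to a given pair within the next $S$ steps with probability at least $(\epsilon b/A)^S$. So $H=1+S(A/(\epsilon b))^S$ works.

**Theorem 3.3.** *Under Conditions 3.1 and 3.2, the following hold almost surely. First, $Q_n\to Q^\star$. Second, for every pair, every limit point of $\eta_n$ maximizes $\sigma_{s,a}(V^\star,\cdot)$, and*
$$Z_{n,i}-z_i(\eta_n)\to0,\qquad\text{where } z_i(\eta)=\mathbb E_{s'\sim P_{s,a}}\big[(\eta-V^\star(s'))_+^{p+1-i}\big],\quad i=1,2.$$
*In particular, when the maximizer $\eta^\star$ is unique,*
$$(Z_{n,1},Z_{n,2},\eta_n,Q_n)\to(Z_1^\star,Z_2^\star,\eta^\star,Q^\star),\qquad Z_i^\star=z_i(\eta^\star).$$

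The last display is the theorem of Liang et al., whose definition of $\eta^\star$ presupposes uniqueness.

The proof follows one error on each timescale: the error of a running average, the suboptimality of the dual value, and the distance to $Q^\star$. Each has negative drift while it is too large. Appendix A turns such a drift into a bound, and Appendix B applies this three times.

## 4 Scope of the Theorem

Neither result of this section is needed for Theorem 3.3. Both are proved in Appendix C.

The pseudocode of Liang et al. omits the clipping that their proof introduces. Some safeguard of this kind is necessary.

**Proposition 4.1.** *Without clipping, the conclusions of Theorem 3.3 hold almost surely on the event that the iterates are bounded. There is, however, an instance satisfying Conditions 3.1 and 3.2 in which the unclipped iterates diverge.*

Uniqueness of $\eta^\star$ fails only exceptionally. For the stepsizes that Liang et al. propose, the iterates converge even then.

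**Proposition 4.2.** *For a given MDP and $k$, all dual maximizers are unique except at finitely many radii $\rho$. At every radius, if $\zeta_2/\zeta_1$ is eventually nonincreasing, then in Theorem 3.3 each $\eta_n$ converges almost surely to a possibly random maximizer.*

## 5 Conclusion

DRQ averages both of its moments with the same samples and weights. As a result, its dual direction is bounded and satisfies a supergradient inequality. Concavity and the Bellman contraction then give almost sure convergence through one scalar lemma, for synchronous and single-trajectory sampling alike.

## References

Benveniste, A., Métivier, M., and Priouret, P. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

Borkar, V. S. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Springer, 2009.

Deb, R. and Bhatnagar, S. $N$-timescale stochastic approximation: Stability and convergence. arXiv:2112.03515, 2021.

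Derman, C. and Sacks, J. On Dvoretzky's stochastic approximation theorem. *Annals of Mathematical Statistics*, 30(2), 1959.

Duchi, J. C. and Namkoong, H. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49(3), 2021.

Ermoliev, Y. and Gaivoronski, A. A. Simultaneous nonstationary optimization, estimation and approximation procedures. IIASA Collaborative Paper CP-82-016, 1982.

Iyengar, G. N. Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 2005.

Jiao, Y. and Li, G. Provably efficient Q-learning for robust reinforcement learning. arXiv:2610.35656, 2026.

Kiwiel, K. C. Convergence of approximate and incremental subgradient methods for convex optimization. *SIAM Journal on Optimization*, 14(3), 2004.

Liang, Z., Ma, X., Blanchet, J., Yang, J., Zhang, J., and Zhou, Z. Single-trajectory distributionally robust reinforcement learning. *ICML*, 2024. arXiv:2301.11721.

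Mandal, S., Murthy, Y., and Srikant, R. Finite-time convergence of single-trajectory chi-square robust Q-learning with linear function approximation. arXiv:2510.01721, 2025.

Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5), 2005.

Perkins, S. and Leslie, D. S. Asynchronous stochastic approximation with differential inclusions. *Stochastic Systems*, 2(2), 2012.

Tsitsiklis, J. N. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.

Wang, M., Fang, E. X., and Liu, H. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161, 2017.

Wang, S. and Zhang, Z. Central limit theorem for two-time-scale approximate distributionally robust RL. arXiv:2605.08417, 2026.

Zeng, S. and Doan, T. T. Accelerated multi-time-scale stochastic approximation: Optimal complexity and applications in reinforcement learning and multi-agent games. arXiv:2409.07767, 2024.

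# Appendix

Appendices A and B contain the proof of Theorem 3.3: first the general criterion, then its application. Appendix C proves the propositions of Section 4.

## A A Drift Criterion

Call a real sequence $(e_n)$ *negligible* if $\sum_ne_n$ converges, not necessarily absolutely. We use two standard examples.

- If $h_n$ is bounded and $\lambda_n\downarrow0$, then $\lambda_n(h_{n+1}-h_n)$ is negligible, by Dirichlet's test.
- If $\xi_n$ are uniformly bounded martingale differences, then $\zeta_i(n)\xi_n$ is almost surely negligible, because its partial sums form an $L^2$-bounded martingale.

**Lemma A.1.** *Fix a pair and $\zeta\in\{\zeta_1,\zeta_2,\zeta_3\}$. Almost every sample path has the following property. Let $(u_n)$ be any real sequence with $u_{n+1}-u_n\to0$, let $(e_n)$ be negligible, and let $L\in\mathbb R$ and $\delta>0$. If*
$$u_{n+1}-u_n\le-\delta\,\zeta(n)I_n+o(\zeta(n))+e_n$$
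*for all large $n$ with $u_n>L$, then $\limsup_n u_n\le L$.*

*Proof.* Let $h_n=\mathbb E[W_n\mid\mathcal F_n]\in[1,H]$. Since $W_n=1+(1-I_n)W_{n+1}$,
$$HI_n\ge I_n\,\mathbb E[h_{n+1}\mid\mathcal F_n]=1+(h_{n+1}-h_n)-\big(h_{n+1}-\mathbb E[h_{n+1}\mid\mathcal F_n]\big).$$
After multiplication by $\zeta(n)$, the last two terms are almost surely negligible. Fix a path on which they are. The hypothesis then gives a negligible sequence $(e_n')$ such that
$$u_{n+1}-u_n\le-\frac{\delta}{2H}\zeta(n)+e_n'\qquad\text{for all large $n$ with }u_n>L.$$

If $u_n>L$ for all large $n$, summing gives $u_n\to-\infty$, a contradiction. So $u_m\le L$ infinitely often. For large $n$ with $u_n>L$, let $m<n$ be the last index with $u_m\le L$. Then $m\to\infty$ as $n\to\infty$, and
$$u_n\le L+(u_{m+1}-u_m)+\sum_{m<j<n}e_j'=L+o(1).\qquad\blacksquare$$

## B Convergence of the DRQ Algorithm

*Proof of Theorem 3.3.* Fix a pair and write $\sigma_n=\sigma_{s,a}(V_n,\cdot)$. We use two sequences of probability measures on $K=[-\bar\eta,\bar\eta]$. Let $\nu_n$ be the image of $P_{s,a}$ under $s'\mapsto\eta_n-V_n(s')$. Let $\mu_1=\delta_0$ and
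$$\mu_{n+1}=\mu_n+\zeta_1(n)I_n(\delta_{y_n}-\mu_n),$$
where $\delta_y$ is the point mass at $y$. By induction,
$$Z_{n,1}=\int y_+^p\,d\mu_n,\qquad Z_{n,2}=\int y_+^{p-1}\,d\mu_n.\tag{2}$$
Jensen's inequality gives $Z_{n,2}\le Z_{n,1}^{1-1/p}$, so $1-c\le G_n\le1$. The targets $Y_n$ are bounded as well. As this holds for every pair,
$$|G_n|\le c,\qquad|\eta_{n+1}-\eta_n|\le c\,\zeta_2(n),\qquad\|V_{n+1}-V_n\|\le\|Q_{n+1}-Q_n\|=O(\zeta_3(n)).\tag{3}$$

**Step 1: the fast timescale.** Let $\phi$ be a monomial and put $u_n=\int\phi\,d(\mu_n-\nu_n)$. Then
$$u_{n+1}-u_n=-\zeta_1(n)I_nu_n+\zeta_1(n)I_n\Big(\phi(y_n)-\int\phi\,d\nu_n\Big)-\int\phi\,d(\nu_{n+1}-\nu_n).$$
All three terms tend to zero. The second is $\zeta_1(n)$ times a bounded martingale difference, so it is almost surely negligible. The third is $o(\zeta_1(n))$ by (3), because $\phi$ is Lipschitz on $K$.

For every $\varepsilon>0$, Lemma A.1 therefore applies to $u_n$ and to $-u_n$ with $L=\delta=\varepsilon$. Hence $u_n\to0$ almost surely. There are countably many monomials, so the Weierstrass approximation theorem shows that, almost surely,
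$$\int\phi\,d(\mu_n-\nu_n)\to0\qquad\text{for every continuous $\phi$ on $K$.}\tag{4}$$
Since $\zeta_1(n)\to0$, the same holds with $\mu_{n+1}$ in place of $\mu_n$.

Now fix a path on which (4) and Lemma A.1 hold for all pairs. The rest of the proof is deterministic.

**Step 2: the supergradient inequality.** Put $N(\mu,t)=\big(\int(y+t)_+^p\,d\mu\big)^{1/p}$, so that
$$\sigma_n(\eta_n+t)=\eta_n+t-c\,N(\nu_n,t).$$
By (4) and the uniform continuity of $x\mapsto x^{1/p}$, we have $N(\mu_{n+1},t)-N(\nu_n,t)\to0$ for each $t$. Both terms are $1$-Lipschitz in $t$, so
$$\Delta_n:=\sup_{|t|\le\bar\eta}\big|N(\mu_{n+1},t)-N(\nu_n,t)\big|\to0.$$
By (2) and Hölder's inequality,
$$Z_{n+1,1}+tZ_{n+1,2}=\int y_+^{p-1}(y+t)\,d\mu_{n+1}\le Z_{n+1,1}^{1-1/p}\,N(\mu_{n+1},t).$$
Dividing by $Z_{n+1,1}^{1-1/p}$ gives
$$N(\mu_{n+1},t)\ge N(\mu_{n+1},0)+t(1-G_n)/c.$$
This also holds when $Z_{n+1,1}=0$, since the right side is then zero. Consequently,
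$$\sigma_n(\eta_n+t)-\sigma_n(\eta_n)\le tG_n+2c\Delta_n\qquad\text{for }|t|\le\bar\eta.\tag{5}$$

**Step 3: the intermediate timescale.** Now let $u_n=\max\sigma_n-\sigma_n(\eta_n)\ge0$. Its increments tend to zero by (F1) and (3). By (F2), choose $t_n$ such that $\eta_n+t_n\in[0,\bar\eta]$ maximizes $\sigma_n$. Then $|t_n|\le\bar\eta$.

Fix $\varepsilon>0$ and consider large $n$ with $u_n>\varepsilon$. Inequality (5) gives $t_nG_n\ge\varepsilon/2$, and so
$$\frac{\varepsilon}{2\bar\eta^2}\le\frac{t_nG_n}{t_n^2}=\frac{G_n}{t_n}=\frac{G_n^2}{t_nG_n}\le\frac{2c^2}{\varepsilon}.$$
Thus $\lambda_n=\zeta_2(n)I_nG_n/t_n$ lies in $[0,1]$ for all such large $n$. The update moves $\eta_n$ the fraction $\lambda_n$ of the way to a maximizer. In particular no clipping occurs, and $\eta_{n+1}=\eta_n+\lambda_nt_n$.

By concavity, $\max\sigma_n-\sigma_n(\eta_{n+1})\le(1-\lambda_n)u_n$. Replacing $\sigma_n$ by $\sigma_{n+1}$ changes the left side by at most $2c\|V_{n+1}-V_n\|=o(\zeta_2(n))$. Hence
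$$u_{n+1}-u_n\le-\frac{\varepsilon^2}{2\bar\eta^2}\zeta_2(n)I_n+o(\zeta_2(n)).$$
Lemma A.1 gives $\limsup u_n\le\varepsilon$. Since $\varepsilon$ was arbitrary,
$$\max\sigma_n-\sigma_n(\eta_n)\to0.\tag{6}$$

**Step 4: the slow timescale.** We have $Z_{n+1,1}^{1/p}=N(\mu_{n+1},0)$. So (3), (6) and $\Delta_n\to0$ give
$$Y_n=r+\gamma\sigma_n(\eta_n)+o(1)=\mathcal T_k(Q_n)(s,a)+o(1).$$
Let $D=\limsup\|Q_n-Q^\star\|\le M$ and fix $\varepsilon>0$. By (F3), $|Y_n-Q^\star(s,a)|\le\gamma D+\varepsilon$ for large $n$.

This time put $u_n=|Q_n(s,a)-Q^\star(s,a)|$, whose increments tend to zero by (3). Clipping cannot increase the distance to $Q^\star(s,a)\in[0,M]$, so for large $n$,
$$u_{n+1}-u_n\le\zeta_3(n)I_n(\gamma D+\varepsilon-u_n).$$
Lemma A.1 applies with $L=\gamma D+2\varepsilon$ and $\delta=\varepsilon$. Taking the maximum over the finitely many pairs and letting $\varepsilon\downarrow0$ yields $D\le\gamma D$. Hence $Q_n\to Q^\star$.

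By (F1), $\sigma_n\to\sigma_{s,a}(V^\star,\cdot)$ uniformly, so (6) shows that every limit point of $\eta_n$ is a maximizer. Finally, (2), (4) and $V_n\to V^\star$ give $Z_{n,i}-z_i(\eta_n)\to0$. $\blacksquare$

*Remark.* We followed the update order in the pseudocode of Liang et al. Their appendix forms $G_n$ and $Y_n$ from $Z_n,\eta_n$ instead of $Z_{n+1},\eta_{n+1}$. The same proof covers that version, with $\mu_n$ in place of $\mu_{n+1}$ in Steps 2 and 4.

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

On a path with bounded iterates, Appendix B applies with $\bar\eta$ and $M$ replaced by large path-dependent constants. The maximizers of $\sigma_n$ stay bounded, by the computation in (F2) after a translation. In Step 1, multiply the martingale difference by $\mathbf 1\{|\eta_n|+\|V_n\|\le R\}$ for each integer $R$. This makes it bounded, and on a bounded path it changes nothing once $R$ is large.

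For divergence, take one state and one action, with $r=0$, $\gamma=1/2$, $k=2$ and $\rho=399/2$, so that $c=20$. Let
$$\zeta_1(n)=n^{-0.6},\qquad\zeta_2(1)=1,\qquad\zeta_2(n)=n^{-0.8}/200\ \ (n\ge2),\qquad\zeta_3(n)=1/n.$$
Here $y_n=\eta_n-Q_n$. Put $m_n=\int y\,d\mu_n\le Z_{n,1}^{1/2}$. The first update gives $\eta_2=1$, $y_2=1/2$ and $m_2=0$.

For $n\ge2$, the bound $|G_n|\le c$ gives $|\eta_{n+1}-\eta_n|\le1/10$, and hence $\eta_{n+1}\ge-n/10$. Therefore
$$
\begin{aligned}
y_{n+1}&=\Big(1-\frac1n\Big)(y_n+\eta_{n+1}-\eta_n)+\frac{\eta_{n+1}}{2n}+\frac{10}nZ_{n+1,1}^{1/2}\\
&\ge\Big(1-\frac1n\Big)y_n-\frac3{20}+\frac{10}nm_{n+1}.
\end{aligned}
$$
We claim that $y_n\ge(n-1)/2$ and $m_n\ge(n-2)/4$ for $n\ge2$. Both hold at $n=2$. If they hold at $n$, then
$$m_{n+1}\ge\frac{n-2}4+\frac{n\zeta_1(n)}4\ge\frac{n-1}4,\qquad y_{n+1}\ge\Big(\frac n2-1\Big)-\frac3{20}+\frac54\ge\frac n2.$$
Thus $\eta_n-Q_n\to\infty$. $\blacksquare$

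### C.2 Proof of Proposition 4.2

Let $v_1<v_2$ be the two smallest values of $V^\star$ on the support of $P_{s,a}$, with $v_2=\infty$ if there is only one. Put $q=P_{s,a}(V^\star=v_1)$.

The dual objective has slope $1$ below $v_1$ and slope $1-cq^{1/p}$ on $(v_1,v_2)$. Above $v_2$ it is strictly concave: the functions $(\eta-V^\star)_+$ for distinct $\eta$ are not proportional, so Minkowski's inequality is strict. The maximizer is therefore unique unless $c^pq=1$. This equation holds for at most finitely many $\rho$, because $q$ ranges over a finite set and $c$ is strictly increasing in $\rho$.

It remains to treat $c^pq=1$, when the maximizers form the bounded interval $[v_1,v_2]$. Put $w_n=\mu_n(y>0)$. Hölder's inequality gives $Z_{n,2}\le Z_{n,1}^{1-1/p}w_n^{1/p}$, so
$$G_n\ge1-(w_{n+1}/q)^{1/p}\ge\frac{q-w_{n+1}}{pq}.$$
Let $\xi_n=I_n(\mathbf 1\{y_n>0\}-\nu_n(y>0))$, a bounded martingale difference. Take any compact interval $J\subset(v_1,v_2)$ of positive length. For large $n$ with $\eta_n\in J$, no clipping occurs and $\nu_n(y>0)=q$. For these $n$ we have $w_{n+1}-w_n=\zeta_1(n)\big(I_n(q-w_n)+\xi_n\big)$. Since $|w_{n+1}-w_n|\le\zeta_1(n)$, it follows that
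$$pq(\eta_{n+1}-\eta_n)\ge\frac{\zeta_2(n)}{\zeta_1(n)}(w_{n+1}-w_n)-\zeta_2(n)\xi_n-\zeta_1(n)\zeta_2(n).$$
The right side does not depend on $J$ and is almost surely negligible. As the increments of $\eta_n$ tend to zero, $\eta_n$ crosses each such $J$ downward only finitely often. All its limit points lie in $[v_1,v_2]$, so it converges. $\blacksquare$
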